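# Ordering a Read-Once DNF with Correlated Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of ordering the attributes of a read-once DNF so as to minimize its expected evaluation cost under an arbitrary distribution. For a single clause, the best approximation ratio achievable in polynomial time is 4, unless P = NP. Kaplan, Kushilevitz and Mansour stated that ratio 4 is achievable for every read-once DNF. We show that this would imply P = NP, and we determine how the ratio depends on the width of the terms.

**Fixed width:** For terms of width at most $k$ and uniform costs, the approximation threshold is $2\ln k-\ln\ln k\pm O(1)$. It exceeds $4.4$ already for $k=2$.

**Prescribed inner orders:** When only the order of the terms is to be chosen, the algorithm and the hardness result match exactly, for every $k$.

**Unbounded width:** For $n$ attributes, the problem is NP-hard to approximate within $2^{\log^{1-\epsilon}n}$. The same holds for width 2 with arbitrary costs.

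## 1 Introduction

When we evaluate an OR of single attributes, the price of each step is known in advance. For an OR of conjunctions, the price of a step depends on the input, since a conjunction is abandoned at its first zero. This paper asks how much harder this makes it to find a good evaluation order.

Imagine a clinic that refers a patient to a specialist if one of several panels of tests comes out entirely positive. The panel for one condition may tend to run long, and fail only at its last test, on patients who have a second condition. Screening first for the second condition then has two benefits. It settles some of the patients, and it makes the other panel cheaper for those who remain. The latter benefit does not exist if the tests are independent, or if each panel is a single test.

Kaplan, Kushilevitz and Mansour [10] proved that a greedy algorithm is a 4-approximation for a clause under any distribution. They also proved that a read-once DNF has an optimal order that evaluates one term at a time. They then stated, without a separate proof, a 4-approximation for read-once DNF under any distribution [10, Theorem 2.6(2)], and this statement is still quoted [8]. The first two results are correct. We show that the effect described above rules out the third, unless P = NP, and we find the ratio that replaces 4.

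### 1.1 Our Model and Notation

We use the offline model of [10]. The function $f$ is an OR of $m$ terms, which are ANDs of disjoint sets of attributes. Each of the $n$ attributes has a positive cost. A *permutation* inspects the attributes in a fixed order and skips an attribute if its term is already known to be zero. It stops when some term is known to be one, or all terms are known to be zero.

The input $x$ is drawn from a distribution $D$, and OPT is the least expected cost of a permutation. The distribution is given as a list of inputs and their probabilities, and $N$ is the length of the instance. The conditional distribution oracle of [10] is easily implemented from such a list, so our hardness results also apply in the oracle model.

An instance has *spread* at most $k$ if the total cost of each term is at most $k$ times the cost of its own cheapest attribute. Different terms may have costs of entirely different magnitudes. For uniform costs the spread is the largest width of a term. Spread 1 means a clause with arbitrary costs.

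A *permutation of terms* evaluates the terms one after another, each in some *inner order*. It suffices to consider these [10, Lemma 2.5]. Indeed, given any permutation, sort the terms by the positions of their last attributes and keep the inner orders. On every input, the new permutation inspects a subset of the attributes that the old one inspects.

We also consider the variant with *prescribed inner orders*, where the inner orders are part of the instance and only the terms are to be ordered. We write $(v)_+=\max\{v,0\}$.

### 1.2 Our Results

In Section 2 we define a constant $\alpha(K)$ for each $K\ge1$. It satisfies
$$\alpha(1)=4,\qquad \alpha(K)\ge 4+\ln K,\qquad \alpha(K)=2\ln K-\ln\ln K\pm O(1)\ \text{ as }K\to\infty .$$

1. **Fixed width.** For every integer $k\ge2$, we give a deterministic polynomial time algorithm for spread at most $k$ with ratio
$$2\ln k-\ln\ln k+7 .$$
Even for uniform costs and width $k$, every ratio below $\alpha(\frac{k+1}{2})$ is NP-hard to achieve. This includes $4.4$ for $k=2$, and $2\ln k-\ln\ln k-14$ for all large $k$.

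2. **Prescribed inner orders.** For every integer $k\ge1$ and every $\epsilon>0$, ratio $\alpha(k)+\epsilon$ is achievable in polynomial time for spread at most $k$. Ratio $\alpha(k)-\epsilon$ is NP-hard, even for uniform costs.

3. **Unbounded width.** For every $\epsilon>0$, ratio $2^{\log^{1-\epsilon}n}$ is NP-hard, both for uniform costs and for width 2 with arbitrary costs.

The exponent in our running time is polynomial in $k/\epsilon$. By the third result, ratio $O(\log k)$ cannot be achieved in time polynomial in both $N$ and $k$, unless P = NP. When the inner orders are free, an additive constant separates our two bounds. All the results concern permutations, as in [10, Section 2.1], rather than general decision trees.

### 1.3 Related work

For a clause the problem is Min-Sum Set Cover, also called Pipelined Set Cover when the sets have costs. Ratio 4 is achievable [7, 10, 11], and Feige, Lovász and Tetali [7] proved that it is optimal. For spread $k$, replacing each term by a single attribute of fixed cost gives ratio $4k$. Apart from the statement in [10] discussed above, we know of no earlier bounds in terms of $k$ better than $4$ and $4k$.

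Under a product distribution, a read-once DNF can be ordered optimally in polynomial time [3, 10]. Happach, Hellerstein and Lidbetter [9] extend the greedy analysis to a broad class of ordering problems, in which the cost of a prefix does not depend on the input. Ghuge, Moondra and Singh [8] obtain a tight $\Theta(\log n)$ ratio for finding a matroid basis with a fixed order under correlations. Their orders do not skip attributes, so the price of a step is again fixed.

We use several known ideas.

- Our main reduction starts from Feige's set systems [6] and combines weighted copies of them, as in [7].
- Our rounding is related to the kernel method of Bansal, Batra, Farhadi and Tetali [2]. The schedule we use for $K=1$ is their kernel, and our use of convexity follows theirs.
- We linearize a quadratic objective by exhaustive sampling, following Arora, Karger and Karpinski [1].
- Our phases with shifted boundaries follow Sitters [12].

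**Organization:** Section 2 defines $\alpha(K)$. Section 3 gives the algorithm, and Section 4 gives the matching hardness result. Section 5 treats unbounded width. Appendix A estimates $\alpha(K)$.

## 2 The Threshold

We begin with some intuition. Cut an optimal permutation into $B$ consecutive blocks. Suppose that block $b$ has $\ell_b$ terms, that a fraction $p_a$ of the inputs is settled in block $a$, and that these inputs pay $w_{ab}$ per term of block $b$. An efficient algorithm cannot find the blocks themselves. What it can do is spend $u_a$ times the length of block $a$ and settle all but a fraction $e^{-u_a}$ of that block's inputs. It must decide how to interleave these efforts.

Formally, a *schedule* is a continuous, piecewise linear curve $u:[0,\infty)\to\mathbb R^B$ with $u(0)=0$, whose coordinates are nondecreasing and unbounded. It is *ordered* if $u_1\ge\dots\ge u_B$ throughout. A *$K$-matrix* is a $B\times B$ matrix, for any $B$, of the form
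$$M_{ab}=p_a\ell_bw_{ab},\qquad p_a,\ell_b>0,\quad 1\le w_{ab}\le K .$$
Define
$$G_{ab}(u)=\int e^{-u_a}\,du_b,\qquad V(M,u)=\sum_{a,b}M_{ab}G_{ab}(u),\qquad W(M)=\sum_{b\le a}M_{ab}.$$
In the picture above, $W(M)$ is the optimal cost and $V(M,u)$ is the cost of the algorithm. Let $V(M)=\inf_uV(M,u)$, and
$$\alpha(K)=\sup\{V(M)/W(M)\ :\ M\text{ is a $K$-matrix}\}.$$
Finally, let $\beta(1)=4$, and let $\beta(K)=2\ln K-\ln\ln K+6.8$ for $K>1$. The following theorem is proved in Appendix A.

**Theorem 2.1.**

1. *Every $K$-matrix $M$ has an ordered schedule $u$ with $V(M,u)\le\beta(K)W(M)$. In particular, $\alpha(K)\le\beta(K)$.*
2. *For all $K\ge1$ we have $\alpha(K)\ge4+\ln K$.*
3. *For all sufficiently large $K$ we have $\alpha(K)\ge2\ln K-\ln\ln K-12$.*

## 3 Fixed Width I: Approximation

**Theorem 3.1.** *Fix an integer $k\ge1$ and $\epsilon>0$. For spread at most $k$, a deterministic algorithm finds a permutation of expected cost at most $(\beta(k)+\epsilon)\mathrm{OPT}$ in time $O_{k,\epsilon}(N^{\mathrm{poly}(k/\epsilon)})$. The ratio improves to $\alpha(k)+\epsilon$ if $f=1$ on the support of $D$, or if the inner orders are prescribed.*

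With prescribed inner orders, an input with $f(x)=0$ has the same cost in every order, so we discard such inputs. After this, let $\rho=\alpha(k)$ if $f=1$ on the support of $D$, and let $\rho=\beta(k)$ otherwise.

An *item* is a term together with an allowed inner order. The set $I$ of items has at most $k!\,m$ members. The *size* $\lambda_i$ of item $i$ is the cost of its cheapest attribute. Let $d_i(x)$ be the cost of evaluating item $i$ on $x$. Then
$$\lambda_i\le d_i(x)\le k\lambda_i .$$

We evaluate a sequence $\sigma$ of items from left to right, skipping any item whose term has already appeared, and stopping after the first true item. The size of $\sigma$ is the sum of the sizes of its items. The *position* of an item in $\sigma$ is the size of the prefix that ends with it.

For nonnegative weights $r$ on the inputs, write $|r|=\sum_xr(x)$ and $cost_r(\sigma)=\sum_xr(x)\,cost(\sigma,x)$. We call $\sigma$ *complete* if it contains every term, or contains a true term for every $x$ with $r(x)>0$.

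The main step is the following lemma, which allows an additive error.

**Lemma 3.2.** *Fix $\epsilon,\delta\in(0,1)$. Suppose we are given a function of spread at most $k$, weights $r$, a number $P$, and a complete sequence $\sigma_0$ of size at most $P$. Assume that $\rho=\beta(k)$, or that $\rho=\alpha(k)$ and the function is one on the support of $r$. Then we can compute a complete sequence $\sigma$ such that*
$$cost_r(\sigma)\le(1+\epsilon)\rho\cdot cost_r(\sigma^*)+\delta P|r|$$
*for every complete $\sigma^*$ of size at most $P$. The running time is polynomial, with exponent $\mathrm{poly}(k/\epsilon,\log(1/\delta))$.*

We first derive the theorem from the lemma, and then prove the lemma in Sections 3.2 and 3.3.

### 3.1 The algorithm and its analysis

Set
$$\rho'=(1+\epsilon)\rho,\qquad Q=\lceil\rho'k\rceil+1,\qquad J=\lceil2\rho'Q/\epsilon\rceil,\qquad\delta=2^{-J}/(Q+1).$$
Let $\lambda_{\min}$ be the least size of an item, and let $\Lambda$ be the size of a permutation of all the terms. The algorithm tries each shift $j\in\{1,\dots,J\}$ and returns the best result.

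For a given $j$, let $R_h=2^{hJ-j}\lambda_{\min}$ for $h\ge0$, and let $H$ be the least index with $R_H\ge\Lambda$. Phase $h=1,\dots,H$ produces a sequence $\sigma_h$. Let $r_h$ be $D$ restricted, without normalization, to the inputs that have no true term in $\sigma_1,\dots,\sigma_{h-1}$. The phase applies Lemma 3.2 with $r=r_h$ and $P=(Q+1)R_h$, so that $\delta P=R_{h-1}$.

- If $h<H$, we temporarily add to $f$ an *escape term*. This is a single new attribute of cost $QR_h$ that is always one. We let $\sigma_0$ be the escape term alone. The sequence $\sigma_h$ is the part of the output before the first escape term, or the whole output if there is none.
- If $h=H$, we use $f$ itself and let $\sigma_0$ be any permutation of terms. The sequence $\sigma_H$ is the whole output.

We concatenate $\sigma_1,\dots,\sigma_H$, delete repeated terms, and append any missing terms.

*Proof of Theorem 3.1.* Let $A_h=cost_{r_h}(\sigma_h)$. Since $\sigma_H$ is complete for $r_H$, the final permutation costs at most $\sum_hA_h$.

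Let $\pi^*$ be an optimal permutation of terms. Let $\tau(x)$ be the position of the last item that $\pi^*$ evaluates on $x$. Then $R_0<\tau(x)\le cost(\pi^*,x)$. Let $O_h$ be the expected amount that $\pi^*$ pays for items with positions in $(R_{h-1},R_h]$, so that $\sum_hO_h=\mathrm{OPT}$.

For $h<H$, let $\sigma^*$ consist of the items of $\pi^*$ with positions at most $R_h$, followed by the escape term. It is complete and has size at most $P$. Since $r_h\le D$ pointwise,
$$cost_{r_h}(\sigma^*)\le kR_{h-1}|r_h|+O_h+QR_h\Pr[\tau>R_h].$$
The output of Lemma 3.2 costs exactly $A_h+QR_h|r_{h+1}|$. Using $\rho'k+1\le Q$, we get
$$A_h+QR_h|r_{h+1}|\le\rho'O_h+\rho'QR_h\Pr[\tau>R_h]+QR_{h-1}|r_h| .$$
For $h=H$, taking $\sigma^*=\pi^*$ gives $A_H\le\rho'O_H+QR_{H-1}|r_H|$.

When we add these inequalities, the terms involving $|r_h|$ telescope and leave $QR_0=QR_0\Pr[\tau>R_0]$. Hence
$$\sum_hA_h\le\rho'\,\mathrm{OPT}+\rho'Q\sum_{h\ge0}R_h\Pr[\tau>R_h].$$
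As $j$ and $h$ vary, the numbers $R_h/\lambda_{\min}$ are distinct powers of two. So the numbers $R_h$ that lie below $\tau(x)$ sum to less than $2\tau(x)$. For some $j$, the last sum is therefore at most $2\,\mathrm{OPT}/J$, and the total is at most $(\rho'+\epsilon)\mathrm{OPT}$.

The number of phases is polynomial in $N$, and $\log(1/\delta)=\mathrm{poly}(k/\epsilon)$. Replacing $\epsilon$ by $\epsilon/(\rho+1)$ proves the theorem. □

### 3.2 A bilinear relaxation

We turn to Lemma 3.2. Scale so that $P=|r|=1$, and let $x$ range over the support of $r$. Let $\sigma^*$ be a cheapest complete sequence of size at most 1. We may assume that it has no repeated term.

Let $\xi=\epsilon/8$. Let $\gamma$ be the reciprocal of an integer, chosen as a sufficiently small constant multiple of $\delta/(k\rho)$. In the error bounds below, $O(\cdot)$ hides absolute constants. Set $t_0=0$ and $t_b=\gamma(1+\xi/k)^{b-1}$ for $b\ge1$. Let $B$ be the least index with $t_B\ge1$.

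The relaxation has variables $y_{ib}\in[0,1]$ and $z_a(x)\ge0$, for $a,b\in\{1,\dots,B\}$. They indicate that item $i$ is in block $b$, and that $x$ is settled in block $a$. The constraints are:

- **(C1)** $\sum_{i,b}\lambda_iy_{ib}\le1$, and $\sum_az_a(x)=1$ for every $x$.
- **(C2)** If $f(x)=1$, then $z_a(x)\le\sum_{i\text{ true on }x}y_{ia}$ for every $a$.
- **(C3)** If $f(x)=0$, then $z_B(x)=1$. If such an $x$ exists, then $\sum_b\sum_{i\text{ an item of }T}y_{ib}=1$ for every term $T$.

Write $C_b(x)=\sum_iy_{ib}d_i(x)$ and $Z_b(x)=\sum_{a\ge b}z_a(x)$. The objective is
$$\Phi(y,z)=\sum_xr(x)\sum_bZ_b(x)C_b(x).$$

**Lemma 3.3.** *Within the time bound of Lemma 3.2, we can find a feasible $(y,z)$ with $\Phi(y,z)\le(1+\epsilon)cost_r(\sigma^*)+O(k\gamma)$.*

*Proof.* Put each item of $\sigma^*$ whose position lies in $(t_{b-1},t_b]$ in block $b$. Assign $x$ to the block of its first true item, or to block $B$ if $f(x)=0$. This gives a feasible integral solution $(y^*,z^*)$, with block costs $C_b^*(x)$ and block sizes $\ell_b^*$.

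Suppose the first true item of $x$ has position $\tau$. Then $\tau\le cost(\sigma^*,x)$, and the later items of the same block have total size at most $\max\{\gamma,\xi\tau/k\}$. These are the only items that $\Phi$ charges to $x$ and $\sigma^*$ does not. An input with $f(x)=0$ is charged exactly its cost. Hence
$$\Phi(y^*,z^*)\le(1+\xi)cost_r(\sigma^*)+k\gamma. \tag{1}$$

For any fixed nonnegative numbers $\hat C_b(x)$, define
$$\hat\Phi(y,z)=\sum_xr(x)\sum_b\Big[Z_b(x)\hat C_b(x)+\big(C_b(x)-\hat C_b(x)\big)_+\Big].$$
Since $0\le Z_b(x)\le1$, we have $\Phi\le\hat\Phi$ at every feasible point. Moreover, minimizing $\hat\Phi$ is a linear program.

Let $q=\lceil(k/\xi)^2\ln(2B/\gamma)\rceil$. A *guess* specifies, for each block $b$, a list of $q$ items and a number $\hat\ell_b\le2$ of the form $(\gamma/B)(1+\xi)^s$, with $s$ a nonnegative integer. Let $\hat w_b(x)\in[1,k]$ be the average of $d_i(x)/\lambda_i$ over the list, and set
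$$\hat C_b(x)=(1+\xi)\hat\ell_b\hat w_b(x).$$
We solve the linear program for every guess and keep the solution with the least $\Phi$. Both $q$ and $B$ are $\mathrm{poly}(k/\epsilon,\log(1/\delta))$, which gives the time bound.

It remains to exhibit a good guess. Let $\hat\ell_b$ be the least allowed value that is at least $\ell_b^*$, so that $\hat\ell_b\le(1+\xi)\ell_b^*+\gamma/B$. For an empty block use any list. For a nonempty block, draw the $q$ items independently from that block, with probabilities proportional to their sizes. Then $E[\hat w_b(x)]=C_b^*(x)/\ell_b^*$.

Call $x$ *good* if $\hat w_b(x)$ is within $\xi$ of this mean for every nonempty block. By Hoeffding's inequality and the union bound, each $x$ is good with probability at least $1-\gamma$. So there are lists for which the good inputs have weight at least $1-\gamma$.

Both $\hat w_b(x)$ and its mean are at least 1. For a good $x$ they are therefore within a factor $1+\xi$ of each other, and for every block
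$$C_b^*(x)\le\hat C_b(x)\le(1+\xi)^3C_b^*(x)+2k\gamma/B .$$
For every $x$, good or not, $\sum_b(\hat C_b(x)+C_b^*(x))\le7k$. It follows that
$$\hat\Phi(y^*,z^*)\le(1+\xi)^3\Phi(y^*,z^*)+9k\gamma .$$
Together with (1) and $(1+\xi)^4\le1+\epsilon$, this proves the lemma. □

### 3.3 Rounding along a schedule

**Lemma 3.4.** *Given a feasible $(y,z)$, we can compute in polynomial time a complete sequence $\sigma$ with $cost_r(\sigma)\le\rho\,\Phi(y,z)+O(\rho k\gamma)$.*

*Proof.* Let
$$M_{ab}=\sum_xr(x)z_a(x)C_b(x),\qquad p_a=\sum_xr(x)z_a(x),\qquad\ell_b=\sum_i\lambda_iy_{ib}.$$
Then $W(M)=\Phi(y,z)$. Also $M_{ab}=p_a\ell_bw_{ab}$ for some $w_{ab}\in[1,k]$, and $p_a,\ell_b\in[0,1]$. Round each $p_a$, $\ell_b$ and $w_{ab}$ up to a positive multiple of $\gamma/B^2$. This gives a $k$-matrix $M'\ge M$ with $W(M')\le W(M)+3k\gamma$.

There is a schedule $u$ with $V(M',u)\le\rho W(M')+\gamma$. If $\rho=\alpha(k)$, this holds by definition. If $\rho=\beta(k)$, we take the ordered schedule of Theorem 2.1.

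Truncate $u$ once all its coordinates are at least $\ln(1/\gamma)$, take a fine Riemann sum, and round the coordinates up to a fine rational grid. We obtain rational vectors $0=u^0\le u^1\le\dots\le u^S$, with increments $\Delta^t=u^t-u^{t-1}$, such that
$$\sum_{a,b}M'_{ab}\sum_te^{-u_a^{t-1}}\Delta_b^t\le\rho W(M')+2\gamma. \tag{2}$$
These vectors are ordered if $u$ is. The matrix $M'$ belongs to a finite set that depends only on $k,\epsilon,\delta$, so the algorithm stores one such chain for each possible $M'$.

Subdivide the steps into equal parts until $\sum_b\Delta_b^t\le1/|I|$ for all $t$. This does not increase the left side of (2), and the number of steps is linear in $|I|$.

In step $t$, independently of the other steps, draw at most one item, choosing $i$ with probability $\sum_by_{ib}\Delta_b^t$. These probabilities sum to at most 1. Let $\sigma$ consist of the drawn items followed by $\sigma_0$. Then $\sigma$ is complete.

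Fix an input $x$ and an item $i$. Let $F$ be the set of items that are true on $x$ or have the same term as $i$. If $i$ is drawn in step $t$, then $x$ pays for it exactly when no earlier step drew from $F$. The probability of this event is at most
$$\exp\Big(-\sum_au_a^{t-1}\sum_{i'\in F}y_{i'a}\Big)\le\sum_az_a(x)e^{-u_a^{t-1}}. \tag{3}$$
If $f(x)=1$, inequality (3) follows from (C2), (C1) and convexity. If $f(x)=0$, the chain is ordered. Then (C3) bounds the left side by $e^{-u_B^{t-1}}$, which equals the right side.

The same argument shows that $x$ pays for each item of $\sigma_0$ with probability at most $\gamma$. Summing over inputs, steps and items,
$$E[cost_r(\sigma)]\le\sum_{a,b}M_{ab}\sum_te^{-u_a^{t-1}}\Delta_b^t+k\gamma\le\rho\,\Phi(y,z)+O(\rho k\gamma).$$

The exact expectation is a sum of polynomially many products of rational numbers, and this remains true after some of the draws are fixed. The method of conditional expectations therefore finds such a $\sigma$ deterministically. □

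Lemmas 3.3 and 3.4, together with the choice of $\gamma$, prove Lemma 3.2.

**Remark.** For uniform costs, the distribution need not be known. There are $n!$ permutations, and each costs between 1 and $n$ on every input. By Hoeffding's inequality, with high probability $O(n^3\log n/\epsilon^2)$ samples estimate all their expected costs within a factor $1\pm\epsilon$. We can then apply Theorem 3.1 to the empirical distribution.

## 4 Fixed Width II: Hardness

**Theorem 4.1.** *Fix an integer $k\ge1$ and $\epsilon>0$. For uniform costs and width $k$, it is NP-hard to approximate OPT within $\alpha(\frac{k+1}2)-\epsilon$. With prescribed inner orders, it is NP-hard to approximate OPT within $\alpha(k)-\epsilon$. Both statements hold even if $f=1$ on the support of $D$.*

We use the following form of Feige's theorem [6], due to Feige, Lovász and Tetali.

**Theorem 4.2** ([7])**.** *For all $c,\delta>0$, given a set system and an integer $\nu$, it is NP-hard to distinguish between the following cases.*

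- *Yes: some $\nu$ sets cover the universe.*
- *No: for every $1\le t\le c\nu$, any $t$ sets leave at least a fraction $(1-1/\nu)^t-\delta$ of the universe uncovered.*

We may assume that every element lies in some set. We may also assume that $\nu$ exceeds any given constant, since otherwise exhaustive search decides the instance. Apply the theorem with $\delta/2$ and $c=\ln(1/\delta)$. For large $\nu$, the No case then implies, for every $t\ge0$, that
$$\text{any $t$ sets leave at least a fraction } e^{-t/\nu}-\delta\text{ uncovered.} \tag{4}$$
For $t>c\nu$ this bound is trivial.

*Proof of Theorem 4.1.* Let $K=k$ if the inner orders are prescribed, and $K=(k+1)/2$ otherwise. Fix a $K$-matrix $M$ with $V(M)/W(M)>\alpha(K)-\epsilon/2$. Both $V$ and $W$ are monotone and homogeneous in $M$. After a small perturbation and a scaling, we may therefore assume that all the parameters are rational, that the $\ell_b$ are integers, and that $\sum_ap_a=1$.

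**The instance.** Block $b$ consists of $\ell_b$ disjoint copies of the set system, with combined universe $U_b$. For each set in each copy, create a term with $k$ new attributes of cost 1. Generate an input as follows.

1. Choose $a$ with probability $p_a$, and choose a uniform element $\omega\in U_a$.
2. Independently, declare each block $b$ *slow* with probability $(w_{ab}-1)/(K-1)$. If $K=1$, no block is slow.
3. Let $j=k$ if the inner orders are prescribed. Otherwise choose $j\in\{1,\dots,k\}$ uniformly and independently.
4. Set the terms whose sets contain $\omega$ to all ones. In a slow block, every other term has a single zero, at its $j$-th attribute. All remaining terms are all zeros.

Since $B$ is a constant, the support has polynomial size.

Condition on $(a,\omega)$. This determines which terms are true, and hence which terms a given permutation of terms reaches. In every allowed inner order, a false term in a slow block has expected cost $K$. So a false term of block $b$ has expected cost exactly $w_{ab}$. A true term costs $k\ge w_{ab}$.

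**The Yes case.** List a cover of $U_1$ by $\nu\ell_1$ sets, then a cover of $U_2$ by $\nu\ell_2$ sets, and so on, and finally the remaining terms. The expected cost is at most $\nu W(M)+k$.

**The No case.** Consider any permutation of terms. Let $u_b(t)$ be the number of terms of block $b$ among the first $t$ terms, divided by $\nu\ell_b$. Interpolate linearly between integer values of $t$.

Apply (4) to each copy in block $a$ and use convexity. The first $t$ terms leave at least a fraction $e^{-u_a(t)}-\delta$ of $U_a$ uncovered. Hence the expected cost is at least
$$\nu\sum_{a,b}M_{ab}\int\big(e^{-u_a}-\delta\big)_+\,du_b. \tag{5}$$

All the elements are eventually covered, so every $u_b$ reaches $c=\ln(1/\delta)$. Let $v_b=\min\{u_b,c\}$. Then $(e^{-u_a}-\delta)_+=e^{-v_a}-\delta$, and the integral in (5) is at least $\int e^{-v_a}dv_b-\delta c$.

Extend $v$ from $(c,\dots,c)$ along the diagonal. This produces a schedule, and adds $e^{-c}=\delta$ to each integral $\int e^{-v_a}dv_b$. The expected cost is therefore at least
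$$\nu\Big(V(M)-\delta(c+1)\sum_{a,b}M_{ab}\Big).$$
For small $\delta$ and large $\nu$, the ratio between the two cases exceeds $\alpha(K)-\epsilon$. □

Theorem 2.1 gives $\alpha(3/2)\ge4+\ln(3/2)>4.4$. We obtain the following.

**Corollary 4.3.** *Unless P = NP, there is no polynomial time $4.4$-approximation for ordering a read-once DNF, even when every term has two attributes and all costs are equal.*

## 5 Unbounded Width

In Red-Blue Set Cover [4], we are given sets of red and blue elements. We must choose sets that cover all the blue elements and as few red elements as possible. For every $\epsilon>0$, this problem is NP-hard to approximate within $2^{\log^{1-\epsilon}s}$, where $s$ is the total number of sets and elements. Dinur and Safra [5] prove this for the equivalent problem of finding a minimum satisfying assignment of a monotone AND-OR-AND formula.

**Theorem 5.1.** *For every $\epsilon>0$, it is NP-hard to find a permutation of expected cost at most $2^{\log^{1-\epsilon}n}\,\mathrm{OPT}$. This holds for uniform costs, and also for width 2 with arbitrary costs.*

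*Proof.* Take a feasible Red-Blue instance with optimum $opt\ge1$. Create a term of *price* 1 for each red element, a term of price $s^2$ for each set, and $2s^4$ *goal* terms of price 1. Let $m$ be the number of terms.

A term of price $\mu$ has $\mu m$ attributes, each of cost $1/m$. On each input, a term is *true* (all ones), *fast* (all zeros), or *slow* (a single zero in a uniformly random place). A true term costs $\mu$. In any inner order, a slow term has expected cost between $\mu/2$ and $\mu$. All the fast terms together cost at most 1. One random number modulo $s^2m$ can place all the single zeros, so the support has polynomial size.

There are three kinds of inputs. Terms not mentioned are fast. We leave the weights unnormalized, which does not affect ratios.

| One input for each | Weight | True terms | Slow terms |
|---|---|---|---|
| red element | $1/s$ | that element | the sets containing it |
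| blue element | $1/s^3$ | the sets containing it | all goals |
| goal | $1/(2s^4)$ | that goal | all red elements |

Given an optimal cover, list its red elements, its sets, the goals, the other red elements, and the other sets, in this order. The red and blue inputs never reach a slow term, so each of these two kinds contributes at most 2. The goal inputs contribute at most $opt+2$. Hence $\mathrm{OPT}\le7\,opt$.

Conversely, take a permutation of terms with cost $X$, and consider its prefix ending at the $s^4$-th goal. Let $\mathcal C$ be the sets and $A$ the red elements in this prefix.

If $\mathcal C$ misses a blue element, the input of that element pays for $s^4$ slow goals, so $X\ge s/2$. If a set in $\mathcal C$ contains a red element outside $A$, the input of that element pays for a slow set, and again $X\ge s/2$. In both cases, choosing all the sets covers at most $s\le2X$ red elements.

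Otherwise, $\mathcal C$ is a cover whose red elements lie in $A$. The inputs of the goals outside the prefix have total weight $1/2$, and each pays at least $|A|/2$. Thus $|A|\le4X$.

The reduction loses a factor of at most 28, and $n$ is polynomial in $s$. Since $\epsilon$ is arbitrary, this proves the claim for uniform costs.

For width 2, give a term of price $\mu$ two attributes, of costs $1/m$ and $\mu$. Encode true, slow and fast by $11$, $10$ and $00$. A slow term costs at least $\mu$ in either inner order, so the lower bounds still hold. The cheap attributes cost 1 in total, so the upper bound holds when each term reads its cheap attribute first. □

## A Estimating the constant $\alpha(K)$

The three lemmas below prove the three parts of Theorem 2.1. Throughout, $L=\ln K$.

**Lemma A.1.** *Every $K$-matrix $M$ has an ordered schedule $u$ with $V(M,u)\le\beta(K)W(M)$.*

*Proof.* Let $s_0=0$ and $s_b=\ell_1+\dots+\ell_b$. We will choose a nondecreasing, unbounded function $\phi$ that vanishes on $(0,1)$ and, on $[1,\infty)$, is continuous and piecewise linear in $\ln t$. Let $u_b(t)=\phi(t/s_b)$, with each jump filled in by a segment. After reparametrization, this is an ordered schedule.

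We bound each row $a$ of $M$ separately. Rescale so that $s_a=1$. Let $Y$ be an exponential random variable of mean 1, and let $\Theta=\min\{t:\phi(t)\ge Y\}$. Then $\Theta\ge1$ and $\Pr[\Theta>t]=e^{-\phi(t)}$.

The quantity $G_{ab}$ is the expected value of $u_b$ at the moment when $u_a$ first reaches $Y$. Hence $G_{ab}\le g(s_b)$, where $g(s)=E[\phi(\Theta/s)]$. The function $g$ is nonincreasing. With $w(s)=w_{ab}$ for $s\in(s_{b-1},s_b]$, it therefore suffices to prove
$$\int_0^{s_B}wg\le\beta(K)\int_0^1w .$$
Let $\kappa=\int_0^1\phi(1/s)\,ds$. By a change of variable, and since $\Theta\ge1$,
$$\int_0^\infty g=\kappa\,E[\Theta],\qquad\int_0^1g\ge\kappa. \tag{6}$$

For $K=1$, take $\phi(t)=2\ln t$ for $t\ge1$. Then $\kappa=E[\Theta]=2$, and we are done.

For $K>1$, let $A=10K/L$ and $h=\ln(30KA)$. Note that $A\ge10e>27$ and $A\ge K^{2/3}$. For $t\ge1$, take
$$\phi(t)=h+\tfrac12\ln(t/A)+\tfrac32\big(\ln(t/A)\big)_+ .$$
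Direct integration gives
$$\kappa=h-\tfrac12\ln A+\tfrac12+\frac3{2A},\qquad E[\Theta]-1=\int_1^\infty e^{-\phi}\le3Ae^{-h}=\frac1{10K}.$$
By (6),
$$\int_0^1g+K\int_1^\infty g\le K\kappa E[\Theta]-(K-1)\kappa\le1.1\,\kappa .$$

Put $\beta'=h+1$. The slope of $\phi$ with respect to $\ln t$ is at most 2 on $[1,\infty)$. So for $s\le1$,
$$g(s)\le\phi(1/s)+2E[\ln\Theta]\le\beta'+2\Big(\ln\frac1{sA}\Big)_+ .$$
It follows that $K\int_0^1(g-\beta')_+\le2K/A=L/5$. Since $1\le w\le K$,
$$\begin{aligned}
\int_0^{s_B}wg-\beta'\int_0^1w&\le\int_0^1(g-\beta')+K\int_0^1(g-\beta')_++K\int_1^\infty g\\
&\le1.1\,\kappa+L/5-h-1\\
&=\big(0.3L-0.45\ln A\big)+\big(0.1\ln30+1.65/A-0.45\big).
\end{aligned}$$
Both brackets are nonpositive, by the two lower bounds on $A$. Finally, $\beta'=2L-\ln L+\ln300+1\le\beta(K)$. □

**Lemma A.2.** *For all $K\ge1$ we have $\alpha(K)\ge4+L$.*

*Proof.* We first show that for every schedule, all $a\ne b$, and all $\mu\ge1$,
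$$G_{ab}+\mu G_{ba}\ge2+\ln\mu. \tag{7}$$
Let $\Omega$ be the set of pairs $(v,v')$ of positive numbers such that $u_b$ reaches $v'$ no later than $u_a$ reaches $v$. Then $G_{ab}\ge\iint_\Omega e^{-v}$ and $G_{ba}\ge\iint_{\Omega^c}e^{-v'}$. So the left side of (7) is at least
$$\int_0^\infty\!\!\int_0^\infty\min\{e^{-v},\mu e^{-v'}\}\,dv\,dv'=\ln\mu+2 .$$

Now take $\ell_b=1$ and $p_a=a^{-2}$. Let $w_{ab}=1$ for $b\le a$, and $w_{ab}=K$ for $b>a$. Then $W(M)=\sum_{a\le B}1/a=\ln B+O(1)$.

For $b<a$ we have $M_{ba}/M_{ab}=K(a/b)^2$. Also $\sum_{b<a}\ln(a/b)=\ln(a^a/a!)\ge a-1-\ln a$. Hence (7) gives
$$V(M)\ge\sum_{a\le B}\frac1{a^2}\sum_{b<a}\Big(2+L+2\ln\frac ab\Big)\ge(4+L)\ln B-O(1+L).$$
Letting $B\to\infty$ proves the lemma. □

**Lemma A.3.** *For all sufficiently large $K$ we have $\alpha(K)\ge2L-\ln L-12$.*

*Proof.* Take three blocks, with
$$\ell=(L/K,\,1,\,1),\qquad p=(K/L,\,1,\,1),\qquad w_{31}=w_{12}=w_{23}=K,$$
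and all other $w_{ab}$ equal to 1. Then $M_{31}=L$, $M_{12}=K^2/L$ and $M_{23}=K$. Moreover, $W(M)=L+4+L/K\le L+5$.

Given a schedule, let $v_1$ and $v_2$ be the values of $u_1$ and $u_2$ when $u_3$ first reaches $1/L$. Integrating only up to this moment,
$$V(M,u)\ge Le^{-1/L}v_1+\frac{K^2}Le^{-v_1}v_2+\frac KLe^{-v_2}.$$
If $v_2\le L/2$, the last summand is at least $\sqrt K/L$, which exceeds $2L^2$ for large $K$. Otherwise, since $v+\mu e^{-v}\ge1+\ln\mu$ for all $v$ and all $\mu>0$,
$$V(M,u)\ge(L-1)\Big(v_1+\frac{K^2}{2L}e^{-v_1}\Big)\ge(L-1)(2L-\ln L).$$
In both cases,
$$\frac{V(M,u)}{W(M)}\ge\frac{L-1}{L+5}\,(2L-\ln L)\ge2L-\ln L-12 .\qquad\square$$
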